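# Three Samples per Client Are Necessary and Sufficient for Federated Softmax Regression When Most Clients Have Shuffled Labels

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In self-regulating federated learning, a client uses its own loss to decide how to contribute. We determine how much local data is needed to eliminate the effect of clients with shuffled, random or constant labels. Good clients may have arbitrary feature distributions. They share a log-linear model, such as softmax regression, or a large-margin multiclass classifier, of norm at most $B$. Their labels depend on their features with strength at least $\tau$, and they make up any fraction $\alpha>0$ of the population. Every contacted client follows the protocol and uses three fresh samples. We give a polynomial-time protocol whose excess loss on the good clients is $O(B^4/(\alpha\tau^5\sqrt T))$ after $T$ rounds. The bound has no error floor and does not depend on the dimension or the number of classes. Three samples are optimal. With two, the log-linear model is not identifiable, and the large-margin classifier is identifiable but hard for statistical query algorithms.

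## 1 INTRODUCTION

**Motivation.** FedSRC (Talukder & Islam, 2022; Talukder et al., 2025) lets each client evaluate the global model and withdraw when its loss, adjusted for label heterogeneity, suggests bad data. Our starting point is the extended analysis of FedSRC. Its convergence bound, adapted from Cho et al. (2022), contains a term that does not vanish with the number of rounds. Its experiments include shuffled and constant labels, and under shuffling its accuracy collapses beyond about 60% bad clients.

We ask whether the error floor and the collapse are inherent for these faults. The question is hardest when clients have very little data, because a client with a handful of samples cannot tell whether it is corrupted or merely unusual.

**Limitations of existing approaches.** Against arbitrary bad clients, heterogeneity forces an error floor and a breakdown point of at most one half (Karimireddy et al., 2022; Allouah et al., 2023). Analyses of loss trimming restrict the amount of corruption (Shen & Sanghavi, 2019; Haddock et al., 2026). List-decodable regression from batches allows a bad majority, but the method of Das et al. (2023) needs identically distributed good batches of size about $1/\alpha$ and returns a list. Algorithms for Massart noise (Diakonikolas et al., 2019; Chandrasekaran et al., 2024) need the correct label to be a most likely one at every point. Constant-label clients can violate that condition everywhere.

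**Closest ideas.** Comparing a prediction with the label of a different sample gives an uninformative labeler a mean score of zero. This underlies correlated agreement (Dasgupta & Ghosh, 2013; Shnayder et al., 2016), peer losses (Liu & Guo, 2020), and a recent federated reward mechanism (Witt et al., 2026). Conditioning on an unordered pair of labels is the conditional likelihood method (Chamberlain, 1980; Liang & Qin, 2000). We use both ideas. The agreement objective is nonconvex, however, and Theorem 3 shows that no efficient statistical query algorithm can learn from pairs alone.

**Contributions.** Under the assumptions of Section 2, we prove the following.

- With three samples per client, a polynomial-time protocol converges to the good clients' optimum for every $\alpha>0$ (Theorem 1). No client is ever classified as good or bad.
- With two samples, no algorithm can do so for the log-linear model. The $\alpha^{-2}$ scaling of the number of clients in Theorem 1 is also optimal (Theorem 2).
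- For separable data, two samples identify the classifier. Even so, efficient statistical query algorithms cannot gain a constant advantage over guessing, with any fixed positive bound on the bad fraction (Theorem 3).

To our knowledge, Theorem 1 is the first polynomial-time guarantee for these faults that combines a bad majority, arbitrary feature heterogeneity, a constant local sample size and vanishing error.

## 2 PROBLEM FORMULATION

Labels lie in a finite set, and $\phi(x,y)\in\mathbb R^d$ is a known feature map with $\|\phi\|\le1$. Each round draws clients independently from a fixed population. A drawn client holds $m$ fresh samples $(x_i,y_i)$ and runs the protocol correctly. It is good with probability $\alpha>0$ and bad otherwise.

**Assumption 1 (bad clients).** The law of a bad client's dataset is unchanged when its labels are permuted and its features stay in place.

**Assumption 2 (good clients).** The samples of a good client $k$ are i.i.d., with an arbitrary feature distribution of its own. There is a vector $w^*$ with $\|w^*\|\le B$, where $B\ge1$ is known, such that all good clients satisfy the same one of the following conditions.

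- **Log-linear case.** The label has law $p_{w^*}(y\mid x)\propto\exp\langle w^*,\phi(x,y)\rangle$. The loss is $\ell(w;x,y)=-\log p_w(y\mid x)$.
- **Separable case.** Almost surely, $\langle w^*,\phi(x,y)-\phi(x,y')\rangle\ge1$ for all $y'\ne y$. The loss is the hinge loss
$$\ell(w;x,y)=\max_{y'}\big\{\mathbf 1[y'\ne y]+\langle w,\phi(x,y')-\phi(x,y)\rangle\big\}.$$

Softmax regression is the choice $\phi(x,y)=e_y\otimes x$. Both losses are convex, and their subgradients $\nabla\ell$ have norm at most 2.

Let $F_k$ be the expected loss of good client $k$, and let $\mathcal E_k(w)=F_k(w)-F_k(w^*)\ge0$. We write $\mathbb E_{\mathcal G}$ for the average over good clients. The objective is $F_g=\mathbb E_{\mathcal G}F_k$. In the separable case, $F_g(w^*)=0$ and $F_g$ bounds the classification error on good clients, denoted by $\mathrm{err}$.

**Dependence index.** Let $\tau_k$ be the total variation distance between the laws of $(x_1,y_1,x_2,y_2)$ and $(x_1,y_2,x_2,y_1)$ at good client $k$. It is zero exactly when the label is independent of the features. Such a client also satisfies Assumption 1, so any guarantee must involve this kind of quantity. In the separable case, $\tau_k=\Pr(y_1\ne y_2)$ is the Gini index of the client's labels.

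## 3 ALGORITHM AND MAIN RESULTS

**The checkpoint.** A client forms the swap vector
$$\xi=\phi(x_1,y_1)+\phi(x_2,y_2)-\phi(x_1,y_2)-\phi(x_2,y_1),\qquad\|\xi\|\le4 .$$
For a model $u$, the number $\langle u,\xi\rangle$ is the increase in cross-entropy when the first two labels are swapped. The client multiplies the gradient on its third sample by the sign of this number. Bad clients then cancel in expectation, whatever $u$ is.

The difficulty is to find a checkpoint $u$ that gives good clients positive weight. The choice $u=w^*$ works, but $w^*$ is what we want to learn. We break this circle by also learning a matrix $X$ with target $w^*w^{*\top}$. A gradient inequality weighted by the unknown $\langle w^*,\xi\rangle$ is linear in $(w^*,w^*w^{*\top})$, so it can be used without knowing the weight.

**Algorithm 1.** Start from $w^{(1)}=u^{(1)}=0$ and $X^{(1)}=0$. In each of $T$ rounds, the server sends $(w,u,X)$ to one or more clients. Each client does the following.

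1. Compute $\xi$ and $a=\langle u,\xi\rangle$. Call $\xi$ *regular* if $\|X\xi\|<2B|a|$.
2. If $\xi$ is regular, set
$$\hat w(\xi)=X\xi/a,\qquad g=\nabla\ell(\hat w(\xi);x_3,y_3),\qquad r=\langle g,\hat w(\xi)\rangle .$$
Otherwise, set $r=2$ and $g=2aX\xi/\|X\xi\|^2$, with $g=0$ if $X\xi=0$.
3. With $\operatorname{sign}(0)=0$, send
$$\Delta w=-\operatorname{sign}(a)\nabla\ell(w;x_3,y_3),\qquad\Delta u=r\xi,\qquad\Delta X=-g\xi^\top .$$

The server averages the messages and updates
$$w\leftarrow\Pi_B\Big(w+\frac{B\,\Delta w}{2\sqrt T}\Big),\qquad u\leftarrow u+\frac{\Delta u}{16\sqrt T},\qquad X\leftarrow\Pi_+\Big(X+\frac{B^2\Delta X}{8\sqrt T}\Big).$$
Here $\Pi_B$ projects onto the ball of radius $B$, and $\Pi_+$ is the Frobenius projection onto the symmetric positive semidefinite matrices. The output is $\bar w=\frac1T\sum_{t=1}^Tw^{(t)}$. The algorithm needs neither $\alpha$ nor the $\tau_k$.

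**Theorem 1 (three samples suffice).** Let $m=3$ and let Assumptions 1 and 2 hold. Put $p=5$ in the log-linear case and $p=2$ in the separable case. There is an absolute constant $C$ such that:

(a) If $\tau_k\ge\tau>0$ for all good clients, then
$$\mathbb E[F_g(\bar w)]-F_g(w^*)\le\frac{CB^4}{\alpha\,\tau^p\sqrt T}.$$

(b) With no condition on the $\tau_k$,
$$\mathbb E\,\mathbb E_{\mathcal G}\big[\tau_k\,\mathcal E_k(\bar w)\big]\le\frac{CB}{\alpha}\Big(\frac{B^3}{\sqrt T}\Big)^{1/p}.$$

The next theorem applies to all algorithms, including those that see the raw datasets.

**Theorem 2 (unconditional limits).** The following hold with two classes, $d=B=1$, and bad clients whose samples are i.i.d. with labels independent of features.

(a) Let $m=2$. There are two log-linear populations with $\alpha\ge1/6$ and $\tau_k\ge1/8$ whose datasets have the same law. Every algorithm has expected excess loss at least $1/128$ on one of them, however many clients it sees.

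(b) Let $m=3$ and $\alpha\le1/2$. Every algorithm that sees at most $1/(64\alpha^2)$ clients has expected error at least $1/4$ on some separable population with good fraction $\alpha$ and $\tau_k=1/2$.

A statistical query (SQ) algorithm (Kearns, 1998) adaptively chooses $[-1,1]$-valued functions of a client's entire dataset. It receives their population means, up to a given tolerance. This is the standard model of a server that sees only averages of bounded messages.

**Theorem 3 (two samples in the separable case).** Let $m=2$ in the separable case.

(a) If $\tau_k\ge\tau>0$ for all good clients, every classifier that maximizes
$$c(h)=\Pr(h(x_1)=y_1)-\Pr(h(x_1)=y_2)$$
has $\mathrm{err}(h)=0$. These probabilities are over the whole population.

(b) Fix $\epsilon\in(0,1/2)$ and $K\ge1$. For infinitely many $d$, every randomized SQ algorithm making at most $d^K$ queries of tolerance $d^{-K}$ has expected error at least $1/2-\epsilon$ for some population and some valid answers. The population has two classes, $B=d$, $\tau_k=1/2$ and $\alpha\ge1-\epsilon$. The algorithm may output any classifier.

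## A THEORETICAL ANALYSIS

The proof of Theorem 1 treats client messages as separating hyperplanes inside a regret bound, as Chen et al. (2020) and Chandrasekaran et al. (2024) do for Massart noise. Replacing $w^*w^{*\top}$ by a positive semidefinite matrix is the standard semidefinite relaxation. The new steps are the ratio $\hat w(\xi)$ in Lemma 2 and the recovery of a correct checkpoint in Lemma 3.

### A.1 PRELIMINARY LEMMAS

**Lemma 1.** For each good client $k$, there are a random vector $\zeta\in\{\xi,-\xi\}$ and a random variable $\beta\in[0,1]$, with $\mathbb E\beta=\tau_k$, such that:

(a) $\mathbb Ef(\xi)=\mathbb E[\beta f(\zeta)]$ for every odd function $f$ that is bounded on the ball of radius 4;

(b) $\langle w^*,\zeta\rangle\ge2\beta$;

(c) $\mathbb E\big[\beta^2\,\mathbf 1[\langle w,\zeta\rangle\le\beta]\big]\le16\,\mathcal E_k(w)$ for every $w$.

In the separable case, $\beta\in\{0,1\}$.

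*Proof.* In the separable case, take $\zeta=\xi$ and $\beta=\mathbf 1[y_1\ne y_2]$. Part (a) holds because $\xi=0$ when $y_1=y_2$. Part (b) is the sum of two margin conditions. If $\beta=1$ and $\langle w,\xi\rangle\le1$, then
$$\ell(w;x_1,y_1)+\ell(w;x_2,y_2)\ge2-\langle w,\xi\rangle\ge1 .$$
This event therefore has probability at most $2F_k(w)=2\mathcal E_k(w)$, which gives (c).

In the log-linear case, condition on $x_1$, $x_2$ and the unordered pair of labels. If the labels agree, set $\zeta=0$ and $\beta=0$. Otherwise, the two orderings give swap vectors $\zeta$ and $-\zeta$. We name them so that $\langle w^*,\zeta\rangle\ge0$, breaking ties by a fixed rule.

Under any model $p_w$, the normalizing constants cancel, so the first ordering has conditional probability $\sigma(\langle w,\zeta\rangle)$, where $\sigma(s)=1/(1+e^{-s})$. Set
$$\beta=2\sigma(\langle w^*,\zeta\rangle)-1=\tanh\big(\langle w^*,\zeta\rangle/2\big).$$
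Then (a) holds and $\mathbb E\beta=\tau_k$. Part (b) follows from $\tanh s\le s$ for $s\ge0$.

Averaged over the features, the Kullback–Leibler divergence between the laws of $(y_1,y_2)$ under $w^*$ and $w$ is $2\mathcal E_k(w)$. The chain rule and Pinsker's inequality give
$$2\mathcal E_k(w)\ge2\,\mathbb E\big[\big(\sigma(\langle w^*,\zeta\rangle)-\sigma(\langle w,\zeta\rangle)\big)^2\big].$$
Now $\sigma(\langle w^*,\zeta\rangle)=1/2+\beta/2$, while $\langle w,\zeta\rangle\le\beta$ implies $\sigma(\langle w,\zeta\rangle)\le1/2+\beta/4$. On that event the square is at least $\beta^2/16$, which proves (c). $\square$

Fix a state $(u,X)$ and a good client $k$. Define
$$c_k(\zeta)=\begin{cases}\mathcal E_k(\hat w(\zeta))&\text{if }\zeta\text{ is regular},\\1&\text{otherwise},\end{cases}\qquad H_k=\mathbb E[\beta^2c_k(\zeta)].$$

**Lemma 2.** The three messages of a bad client have mean zero. For a good client $k$,
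$$\mathbb E\big[\langle\Delta u,w^*-u\rangle+\langle\Delta X,w^*w^{*\top}-X\rangle\big]\ge2H_k .$$

*Proof.* Swapping $y_1$ and $y_2$ negates $\xi$, $a$ and $X\xi$. It leaves regularity, $\hat w$, $r$ and $g$ unchanged. It therefore negates all three messages, and the first claim follows from Assumption 1.

For every dataset,
$$\langle\Delta u,u\rangle+\langle\Delta X,X\rangle=ra-\langle g,X\xi\rangle=0. \tag{1}$$
Indeed, if $\xi$ is regular, then $X\xi=a\hat w$. If it is not regular and $X\xi\ne0$, both terms equal $2a$. If it is not regular and $X\xi=0$, then $a=0$.

At the target,
$$\langle\Delta u,w^*\rangle+\langle\Delta X,w^*w^{*\top}\rangle=\langle w^*,\xi\rangle\big(r-\langle g,w^*\rangle\big). \tag{2}$$
Let $\psi(\xi)$ be the mean of $r-\langle g,w^*\rangle$ over the third sample, which is independent of $\xi$. This function is bounded and even. For regular $\xi$, convexity gives
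$$\psi(\xi)=\langle\mathbb E[g\mid\xi],\hat w-w^*\rangle\ge\mathcal E_k(\hat w).$$
Otherwise $\|g\|\le1/B$, so $\psi(\xi)\ge1$. Thus $\psi\ge c_k\ge0$. By Lemma 1(a) and (b), the mean of (2) is $\mathbb E[\beta\langle w^*,\zeta\rangle\psi(\zeta)]\ge2H_k$. Subtracting (1) gives the claim. $\square$

A small $H_k$ says that the ratios $X\zeta/\langle u,\zeta\rangle$ are good models for client $k$. A ratio does not reveal the sign of its denominator, and that sign is what the checkpoint uses. Positive semidefiniteness determines it.

**Lemma 3.** Let $X$ be symmetric positive semidefinite, and let $\nu_k=\mathbb E\big[\beta\,\mathbf 1[\langle u,\zeta\rangle\le0]\big]$. Then
$$\nu_k^p\le324\,BH_k .$$

*Proof.* Write $a=\langle u,\zeta\rangle$, and let $I$ indicate that $\zeta$ is regular and $a<0$. Let $(\zeta',\beta',a',I')$ be an independent copy. When $I=I'=1$, put
$$b=\langle\hat w(\zeta),\zeta'\rangle,\qquad b'=\langle\hat w(\zeta'),\zeta\rangle,\qquad\kappa=\frac{\zeta^\top X\zeta'}{\sqrt{aa'}} .$$
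Regularity gives $|b|,|b'|\le8B$. Since $X$ is symmetric, $\zeta^\top X\zeta'=ab=a'b'$. Hence $\kappa^2=bb'$, and $\kappa$ has the sign opposite to $b$.

In particular, $|\kappa|\le8B$. Also, $\kappa\le-\sqrt{\beta\beta'}$ whenever $b>\beta'$ and $b'>\beta$. As $B\ge1$, these two facts give
$$\kappa\le-\sqrt{\beta\beta'}+9B\big(\mathbf 1[b\le\beta']+\mathbf 1[b'\le\beta]\big). \tag{3}$$

Define $V=\beta^2X^{1/2}\zeta/\sqrt{|a|}$ when $I=1$, and $V=0$ otherwise. Regularity gives $\|V\|^2\le8B$, so $V$ is integrable. By (3) and symmetry,
$$\begin{aligned}
0\le\|\mathbb EV\|^2&=\mathbb E\big[II'\beta^2\beta'^2\kappa\big]\\
&\le-\big(\mathbb E[I\beta^{5/2}]\big)^2+18B\,\mathbb E\big[I\beta^2\beta'^2\,\mathbf 1[\langle\hat w(\zeta),\zeta'\rangle\le\beta']\big]\\
&\le-\big(\mathbb E[I\beta^{5/2}]\big)^2+288\,BH_k .
\end{aligned}$$
The last step applies Lemma 1(c) to $(\zeta',\beta')$ with $w=\hat w(\zeta)$.

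Next, $\mathbb E[\beta^{5/2}\,\mathbf 1[\zeta\text{ not regular}]]\le\min\{1,H_k\}\le\sqrt{H_k}$. If $a\le0$, then either $I=1$ or $\zeta$ is not regular. Therefore
$$\mathbb E\big[\beta^{5/2}\,\mathbf 1[a\le0]\big]\le(\sqrt{288}+1)\sqrt{BH_k}\le18\sqrt{BH_k}.$$
The left side is at least $\nu_k^{5/2}$ by Jensen's inequality, and it equals $\nu_k$ in the separable case. Squaring finishes the proof. $\square$

### A.2 PROOF OF THEOREM 1

A superscript $(t)$ means that a quantity is evaluated at the state of round $t$. Since $\|g\|\le2$ and $|r|\le4B$, the messages and their averages satisfy
$$\|\Delta w\|\le2,\qquad\|\Delta u\|\le16B,\qquad\|\Delta X\|_F\le8 .$$

We first bound the checkpoint error. Apply the regret bound (Lemma 4 below) to $u$ with target $w^*$, and to $X$ with target $w^*w^{*\top}$. The two regrets total at most $(16+8)B^2\sqrt T$. The data of each round are independent of the current state, so Lemma 2 gives
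$$\frac\alpha T\sum_{t=1}^T\mathbb E\,\mathbb E_{\mathcal G}H_k^{(t)}\le\frac{12B^2}{\sqrt T}. \tag{4}$$

Next we consider $w$. For a good client and a fixed state, let
$$\omega_k=\mathbb E\operatorname{sign}\langle u,\xi\rangle,\qquad q_k=\langle\mathbb E\nabla\ell(w;x_3,y_3),w-w^*\rangle .$$
Convexity and $\|w-w^*\|\le2B$ give $0\le\mathcal E_k(w)\le q_k\le4B$. By independence of the third sample, $\mathbb E\langle\Delta w,w^*-w\rangle=\omega_kq_k$. Bad clients contribute zero, so Lemma 4 gives
$$\frac\alpha T\sum_{t=1}^T\mathbb E\,\mathbb E_{\mathcal G}\big[\omega_k^{(t)}q_k^{(t)}\big]\le\frac{2B}{\sqrt T}. \tag{5}$$

By Lemma 1(a), $\omega_k=\mathbb E[\beta\operatorname{sign}\langle u,\zeta\rangle]\ge\tau_k-2\nu_k$. Fix $\theta\in(0,1]$. Considering $\nu_k\le\theta/4$ and $\nu_k>\theta/4$ separately shows that $\nu_k\le\theta/4+(4/\theta)^{p-1}\nu_k^p$. Lemma 3 then yields
$$\tau_k-\frac\theta2\le\omega_k+648\,(4/\theta)^{p-1}BH_k .$$
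Multiply by $q_k\in[0,4B]$, average, and use (4) and (5). For an absolute constant $C_0$,
$$\frac\alpha T\sum_{t=1}^T\mathbb E\,\mathbb E_{\mathcal G}\Big[\Big(\tau_k-\frac\theta2\Big)q_k^{(t)}\Big]\le\frac{C_0B^4}{\theta^{p-1}\sqrt T}. \tag{6}$$
Convexity also gives $\frac1T\sum_tq_k^{(t)}\ge\mathcal E_k(\bar w)$.

For (a), take $\theta=\tau$. The left side of (6) is then at least $\frac{\alpha\tau}2\big(\mathbb E[F_g(\bar w)]-F_g(w^*)\big)$.

For (b), inequality (6) gives
$$\alpha\,\mathbb E\,\mathbb E_{\mathcal G}[\tau_k\mathcal E_k(\bar w)]\le2B\theta+\frac{C_0B^4}{\theta^{p-1}\sqrt T}.$$
Take $\theta=(B^3/\sqrt T)^{1/p}$ if this is at most 1. Otherwise, the claim follows from $\mathcal E_k(\bar w)\le4B$. $\square$

**Lemma 4** (Zinkevich, 2003)**.** Let $\Pi$ be the projection onto a closed convex set containing $0$ and $z^*$, where $\|z^*\|\le R$. Let $z^{(1)}=0$ and $z^{(t+1)}=\Pi(z^{(t)}+\eta\Delta^{(t)})$, with $\|\Delta^{(t)}\|\le G$ and $\eta=R/(G\sqrt T)$. Then
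$$\sum_{t=1}^T\langle\Delta^{(t)},z^*-z^{(t)}\rangle\le RG\sqrt T .$$

*Proof.* Projection does not increase the distance to $z^*$, so
$$2\eta\langle\Delta^{(t)},z^*-z^{(t)}\rangle\le\|z^{(t)}-z^*\|^2-\|z^{(t+1)}-z^*\|^2+\eta^2G^2 .$$
Summing over $t$ gives the claim. $\square$

### A.3 PROOF OF THEOREM 2

Take $x,y\in\{\pm1\}$ and $\phi(x,y)=xy$. Good clients have uniform features. We describe dataset laws by their densities with respect to the uniform law.

**Part (a).** A good client with $\tanh w^*=\theta\ge0$ has density
$$G_\theta=(1+\theta x_1y_1)(1+\theta x_2y_2).$$
Swapping the labels changes this by $\theta(x_1-x_2)(y_1-y_2)$, so $\tau_k=\theta/2$.

Consider bad clients whose features are either uniform or fixed at a random value, and whose labels are either fair coins or fixed at a random value. The four combinations have densities
$$U=1,\qquad U_x=1+x_1x_2,\qquad U_y=1+y_1y_2,\qquad U_{xy}=U_xU_y .$$
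Since $U+U_{xy}-U_x-U_y=x_1x_2y_1y_2$, the population
$$M_\theta=\tfrac13\big[G_\theta+\theta^2(U_x+U_y)+(1-\theta^2)(U+U_{xy})\big]$$
has density $\frac13[1+\theta(x_1y_1+x_2y_2)+U+U_{xy}]$. This is affine in $\theta$, so
$$M_{1/4}=\tfrac12M_{1/2}+\tfrac12M_0 .$$
Because $G_0=U$, all of $M_0$ can be counted as bad. The left side is thus a population with $\theta=1/4$ and $\alpha=1/3$. The right side is one with $\theta=1/2$ and $\alpha=1/6$.

The two true conditional probabilities differ by $1/8$ at each $x$. By Pinsker's inequality, the two excess losses of any predictor sum to at least $(1/8)^2=1/64$. The algorithm's output has the same law under both populations, which proves (a).

**Part (b).** Let the good clients have either $y=x$ or $y=-x$. Their densities are $G_\pm=8\cdot\mathbf 1[y_i=\pm x_i\text{ for all }i]$. Let the bad clients be uniform, so the populations are $P_\pm=\alpha G_\pm+1-\alpha$. Then
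$$\mathrm{KL}(P_+\|P_-)\le\chi^2(P_+\|P_-)\le\frac{16\alpha^2}{1-\alpha}\le32\alpha^2 .$$
With at most $1/(64\alpha^2)$ clients, Pinsker's inequality bounds the total variation distance between the two observations by $1/2$. The two errors of any classifier sum to 1. The two expected errors of the algorithm therefore sum to at least $1/2$. $\square$

### A.4 PROOF OF THEOREM 3

**Part (a).** This is the correlated agreement argument, applied within a client. Bad clients contribute zero to $c(h)$. Let $h^*$ be the true classifier. A good client with label distribution $\pi$ contributes
$$\mathbb E\big[\mathbf 1[h(x)\ne y]\,(1-\pi_y+\pi_{h(x)})\big]$$
to $c(h^*)-c(h)$. For every $y$, we have $\tau_k=1-\|\pi\|^2\le1-\pi_y^2\le2(1-\pi_y)$. Hence $c(h^*)-c(h)\ge\alpha\tau\,\mathrm{err}(h)/2$.

**Part (b).** We use the hidden-direction method (Diakonikolas et al., 2017; Diakonikolas & Kane, 2022), the displaced intervals of Nasser & Tiegel (2022), and the correlation argument of Feldman et al. (2017). We give the details because we need a polynomial margin.

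Set $\delta=\epsilon/4$, and fix an integer $N>16K(2+2\sqrt{N/\delta})$. Lemma 5 below supplies densities $A_\pm$ and a polynomial $Q$ of degree $D$, with $N>16KD$. These stay fixed while $n\to\infty$.

*The populations.* Let $v\in\mathbb R^n$ be a unit vector. Draw a sign $s$ with $\Pr(s=-1)=\rho:=1/(2+\delta)$. Draw $z\in\mathbb R^n$ with $\langle v,z\rangle\sim A_s$ and an independent standard Gaussian component orthogonal to $v$. Call this law of $(z,s)$ $P_v$. Under the reference law $P_0$, the vector $z$ is standard Gaussian and independent of $s$.

Let $d=(n+1)^D$, $\phi(x,y)=yx$, and
$$\Phi(z)=\frac{(1,z)^{\otimes D}}{(1+\|z\|^2)^{D/2}} .$$
If $\|z\|^2\le n^{3/2}$, the dataset is $(x_i,y_i)=(e_i\Phi(z),e_is)$ for $i=1,2$, with independent fair signs $e_i$. Otherwise, it is two copies of $(0,+1)$, which is a bad client. Since $\mathbb E\|z\|^2=n$, this exception has probability at most $n^{-1/2}$ under both laws.

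We check the assumptions. Write $Q(\langle v,z\rangle)=\langle\tilde w,(1,z)^{\otimes D}\rangle$, where $\|\tilde w\|$ is the norm of the coefficient vector of $Q$. Put $w^*=(1+n^{3/2})^{D/2}\tilde w$. For large $n$, we have $\|w^*\|\le d$. Outside the exception, $|\langle w^*,\Phi(z)\rangle|\ge1$.

Given a non-exceptional $z$, there are two cases.

- If $Q(\langle v,z\rangle)<0$, then $s=-1$ surely. The dataset is that of a good client with features uniform on $\{\pm\Phi(z)\}$, for which $\tau_k=1/2$.
- If $Q(\langle v,z\rangle)>0$, then $\Pr(s=-1\mid z)\le1/2$, because $\rho A_-\le(1-\rho)A_+$ there. The dataset is a mixture of a good client of the same kind and, with weight $2\Pr(s=-1\mid z)$, a client for which $s$ is a fair sign.

A client with fair $s$ satisfies Assumption 1. Its labels are equal if $e_1=e_2$, and are opposite in uniformly random order otherwise. For large $n$, we obtain $1-\alpha\le2\delta+n^{-1/2}\le\epsilon$.

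*Each query reveals few directions.* The map from $(z,s)$ to the dataset does not involve $v$. A query therefore induces a function $f(z,s)\in[-1,1]$. Let $L_v=dP_v/dP_0-1$, and take inner products in $L^2(P_0)$. Then $\mathbb E_vf-\mathbb E_0f=\langle f,L_v\rangle$.

The number $\chi=\|L_v\|^2$ is finite and independent of $n$ and $v$. For each $s$, the Hermite expansion of $L_v$ in $\langle v,z\rangle$ has no terms of degree below $N$. Normalized Hermite polynomials satisfy
$$\mathbb E_0\big[h_i(\langle v,z\rangle)h_j(\langle v',z\rangle)\big]=\mathbf 1[i=j]\,\langle v,v'\rangle^j .$$
Consequently, $|\langle L_v,L_{v'}\rangle|\le\chi|\langle v,v'\rangle|^N$.

Hoeffding's inequality for random sign vectors gives a set $\mathcal V$ of $\lfloor e^{\sqrt n/4}\rfloor$ unit vectors with $|\langle v,v'\rangle|\le n^{-1/4}$ for distinct members. Let $S$ contain those $v\in\mathcal V$ with $|\langle f,L_v\rangle|>d^{-K}$. Choosing signs to match these inner products, Cauchy–Schwarz gives
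$$|S|^2d^{-2K}\le\Big\|\sum_{v\in S}\pm L_v\Big\|^2\le\chi|S|+\chi|S|^2n^{-N/4}.$$
Since $d\le n^{2D}$ and $N>16KD$, we have $\chi n^{-N/4}\le d^{-2K}/2$ for large $n$. Thus $|S|\le2\chi d^{2K}$.

*The error.* Let the oracle answer $\mathbb E_0f$ whenever that answer is valid, and answer exactly otherwise. Fix the algorithm's random seed, and let $h$ be its output when all answers are $\mathbb E_0f$. Treat $f_h=\mathbf 1[h(x_1)\ne y_1]$ as one more query.

The sets $S$ of these queries contain polynomially many directions in total, which is an $o(1)$ fraction of $\mathcal V$. For every other $v$, the algorithm outputs $h$, and $\mathbb E_vf_h\ge\mathbb E_0f_h-d^{-K}$. Under $P_0$, the sign $s$ is independent of $(z,e_1)$, so $\mathbb E_0f_h\ge\rho-n^{-1/2}$. For these $v$ and large $n$,
$$\mathrm{err}(h)\ge\mathbb E_vf_h-(1-\alpha)\ge\rho-2\delta-2n^{-1/2}-d^{-K}\ge\tfrac12-3\delta .$$
Averaging over seeds and directions, some $v$ has expected error at least $(1-o(1))(1/2-3\delta)\ge1/2-\epsilon$. $\square$

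**Lemma 5.** Let $\delta\in(0,1/2)$ and $N\ge3$. There are bounded, compactly supported densities $A_\pm$ and a polynomial $Q$ of degree $2\le D\le2+2\sqrt{N/\delta}$ such that:

1. both densities have the standard Gaussian moments of all orders below $N$;
2. $Q\ge1$ on the support of $A_+$, and $|Q|\ge1$ on the support of $A_-$;
3. on $\{Q>0\}$, we have $A_-\le(1+\delta)A_+$, and $A_-$ has mass at most $2\delta$.

*Proof.* Gauss–Hermite quadrature has $N$ nodes $\theta_i$ and positive weights $\lambda_i$, and is exact through degree $2N-1$ (Szegő, 1975). Its nodes are the zeros of a solution of $f''+(N+\frac12-x^2/4)f=0$. By Sturm comparison, they are at least $\pi/\sqrt{N+1/2}\ge2/\sqrt N$ apart.

Call a node *central* if $|\theta_i|\le\delta^{-1/2}$. By Markov's inequality, the other nodes have total weight at most $\delta$. The number of central nodes is therefore between 1 and $1+\sqrt{N/\delta}$.

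For small $b>0$, let $I_i^+=[\theta_i-b,\theta_i+b]$. Let $I_i^-=I_i^++4b$ for central nodes, and $I_i^-=I_i^+$ for the others. Define $A_\pm=\sum_i\lambda_i^\pm\,\mathrm{Unif}(I_i^\pm)$, where the weights solve the $N$ linear equations in property 1.

As $b\to0$, both coefficient matrices tend to the invertible Vandermonde matrix of the nodes, so $\lambda_i^\pm\to\lambda_i$. For small $b$, the weights are positive, $\lambda_i^-\le(1+\delta)\lambda_i^+$, and the non-central weights of $A_-$ total at most $2\delta$. The intervals $[\theta_i-b,\theta_i+6b]$ are also disjoint.

The polynomial
$$\prod_{i\text{ central}}(x-\theta_i-2b)(x-\theta_i-6b)$$
is positive on every $I_i^+$ and negative on every central $I_i^-$. A large positive multiple of it is the required $Q$. $\square$

## B CORRUPTION AND MODEL DESCRIPTION - EXTENDED

### B.1 CORRUPTION SCENARIOS

**Label shuffling.** Assumption 1 covers a uniformly random permutation of a client's labels. It also covers labels drawn independently of the features from any client-specific distribution.

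**Label flipping.** In FedSRC's experiments, this means giving all of a client's samples one label. Assumption 1 covers it, even when the label is chosen adversarially. Such a client has $\xi=0$, so its messages are exactly zero.

**Noisy data.** Feature noise and partial label corruption are outside our assumptions. So are clients that deviate from the protocol.

### B.2 HETEROGENEITY

**Dominant classes.** In the separable case, a client with 80% of its mass in one class has $\tau_k\ge0.32$, so Theorem 1(a) applies. A single-class client has $\tau_k=0$ and cannot be distinguished from a constant-label client. Theorem 1(b) allows such clients and gives them weight zero.

**Label shift.** Suppose good client $k$ has $p_k(y\mid x)\propto b_k(y)\exp\langle w^*,\phi(x,y)\rangle$, with $b_k$ unknown. Give each client four samples, and replace the third-sample loss by
$$\tfrac12\log\big(1+e^{-\langle w,\xi'\rangle}\big),$$
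where $\xi'$ is the swap vector of samples 3 and 4. This loss is convex and 2-Lipschitz. The factors $b_k$ cancel in Lemma 1, and $2\mathcal E_k(w)$ equals the conditional divergence used there. Theorem 1 therefore holds unchanged for this pairwise loss.

## C DISCUSSION

### C.1 COMPARISON WITH CLIENT WITHDRAWAL

Algorithm 1 uses signed updates where FedSRC lets clients withdraw. Exact cancellation requires this. A shuffled version of any dataset keeps the original label order with positive probability. A nonnegative participation weight with mean zero on every bad client must therefore vanish on every dataset.

The price is that our protocol does not offer FedSRC's savings in client computation. Each client evaluates up to two gradients, and the server maintains and broadcasts a $d\times d$ matrix.

### C.2 SENSITIVITY ANALYSIS

**Number of local samples.** With five samples there is a simpler weight, of the same type as a kernel independence statistic (Gretton et al., 2005). Multiply the gradient on the fifth sample by $\langle\xi,\xi'\rangle$. Bad clients cancel, and by Lemma 1 a good client has mean weight $\|\mathbb E\xi\|^2\ge4\tau_k^4/B^2$. The learned checkpoint is what reaches the minimum of three samples.

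**Fraction of bad clients.** With one client per round and the other parameters fixed, Theorem 1 uses $O(\alpha^{-2})$ clients, which matches Theorem 2(b). We do not claim that its exponents of $B$ and $\tau$ are optimal.
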